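\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{fullpage}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\dom}{\mathcal{D}}
\newcommand{\Vh}{\mathcal{V}_h}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\fro}[1]{\|#1\|_F}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Minimax Rates for the Karhunen-Lo\`eve Approximation of Gaussian Random Fields with Decaying Correlations from Discrete Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

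\begin{document}
\maketitle

\begin{abstract}
A centered Gaussian random field on a cube of $N^d$ correlation cells is to be replaced by an $L$-term Karhunen-Lo\`eve expansion. The data are $M$ independent samples, projected onto a discontinuous finite element space of mesh size $h$. We assume a mean-square $H^s$ bound on each cell and pointwise decay of order $\beta$ of the covariance function. We do not assume stationarity, spectral gaps or lower bounds on eigenvalues. The error is the squared Wasserstein distance per unit volume between the true and the reconstructed field. For $\beta>d/2$ we determine the minimax error jointly in $L$, $h$, $M$ and $N$. The result is sharp up to constants if $s\ne d/2$ and $\frac{d}{2s}+\frac d\beta\neq1$, and up to a factor $\log^3(2M)$ otherwise. For $N^d\ge M$ the sampling rate is $M^{-\gamma}$ with $\gamma=(1-\frac{d}{2\beta})/\max\{1,\frac{d}{2s}+\frac{d}{\beta}\}$. For $\beta\le d/2$, no sample size gives a small error for all $N$. The upper bound is attained by a multilevel method which uses $s$ and $\beta$ and consists of eigenvalue problems and convex minimizations. For $s,\beta>d/2$ we also prove that, on large domains, the eigenexpansion of a tapered sample covariance misses the optimal rate by a power of $M$, for every deterministic tapering radius.
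\end{abstract}

\section{Introduction}\label{sec:intro}
Random fields describe uncertain inputs in subsurface flow, materials science and data assimilation. To compute with such a field, one replaces it by a truncated Karhunen-Lo\`eve (KL) expansion. Often the covariance is unknown, and the expansion has to be built from a limited number of discretized realizations. This is hardest when the domain is large compared with the correlation length. The number of relevant KL modes is then proportional to the volume and can far exceed the number of realizations.

Griebel, Li and Rieger \cite{GLR} combined the two kinds of prior information that are available here. They use smoothness to control the truncation and the finite element error, and off-diagonal decay to control the sampling error of a tapering estimator. They bound the $L^2$ error of the covariance kernel in terms of the spectral gaps of the unknown operator, and derive sufficient conditions on the truncation level, the mesh size and the sample size. In this article we ask which conditions are necessary and sufficient to reproduce the random field itself, and whether tapering is the right method for that purpose.

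We take the correlation length as the unit of length. Let $\dom=(0,N)^d$ with $N\in\{1,2,4,\dots\}$, and let $V=N^d$ be the volume of $\dom$. Let $\kappa$ be a centered Gaussian random element of $L^2(\dom)$ with covariance function $R$ and covariance operator $\cR$.

\begin{assumption}\label{ass}
For given $s>0$ and $\beta>0$, there holds
\begin{align}
\E\norm{\kappa}_{H^s(K)}^2&\le1&&\text{for every cell $K\subset\dom$ of the unit grid},\label{eq:smooth}\\
|R(x,x')|&\le(1+|x-x'|)^{-\beta}&&\text{for almost all }x,x'\in\dom.\label{eq:decay}
\end{align}
\end{assumption}
We denote the class of these fields by $\cG_N(s,\beta)$ and put
\[
\sigma:=2s/d,\qquad b:=\beta/d .
\]
For $h\in\{1,\frac12,\frac14,\dots\}$, let $\Vh$ be the space of all, possibly discontinuous, piecewise polynomials of degree at most $\lceil s\rceil$ on the cubic grid of mesh size $h$. Let $\Pi_h$ be the $L^2$-projection onto $\Vh$. The data are $\Pi_h\kappa_1,\dots,\Pi_h\kappa_M$, where the $\kappa_i$ are independent copies of $\kappa$.

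A reconstruction is a positive semidefinite operator $\widehat\cR$ of rank at most $L$ which depends measurably on the data. Its eigenpairs define the field $\hat\kappa=\sum_{i\le L}\hat\lambda_i^{1/2}\xi_i\hat\phi_i$ with independent standard normal $\xi_i$. We compare $\hat\kappa$ with $\kappa$ in $L^2(\Omega\times\dom)$, the norm in which the KL expansion is optimal. Taking the best coupling leads to the Wasserstein distance
\[
\W(A,B):=\inf\big\{(\E\norm{X-Y}^2)^{1/2}: X\sim\mathcal N(0,A),\ Y\sim\mathcal N(0,B)\big\},
\]
see \cite{BJL,MPZ}, and to the minimax error
\begin{equation}\label{eq:minimax}
e(L,h,M,N):=\inf_{\widehat\cR}\ \sup_{\kappa\in\cG_N(s,\beta)}\ V^{-1}\,\E\,\W^2(\widehat\cR,\cR).
\end{equation}
After rescaling, $V^{-1}\W^2$ is the squared Wasserstein distance between fields on the unit cube with correlation length $1/N$.

Optimal rates under off-diagonal decay are known for norms of the covariance error. For the bandable matrices of Bickel and Levina \cite{BL} and a related class with entrywise decay, Cai, Zhang and Zhou \cite{CZZ} showed that tapering is minimax optimal in the operator and the Frobenius norm, respectively. Al-Ghattas, Chen, Sanz-Alonso and Waniorek \cite{ACSW} proved the corresponding operator norm result for Gaussian processes with a small length scale. Such bounds do not determine \eqref{eq:minimax}. A perturbation $\epsilon$ of an eigenvalue of order one contributes about $\epsilon^2$ to $\W^2$, while the same perturbation of a zero eigenvalue contributes $\epsilon$. The eigenvalues of $\cR$ accumulate at zero, and the directions of small variance are unknown and need not be localized. Ill-conditioned covariances are treated by multilevel methods in \cite{HHKS,CS}, but there the covariance is the inverse of an elliptic operator, so that two-sided spectral bounds are available. Finite sample approximations of Wasserstein distances between Gaussian processes are studied in \cite{Minh}. We are not aware of an earlier minimax result in $\W$ which combines smoothness with decay.

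To state our results, let
\begin{equation}\label{eq:rho}
\rho=\rho(M,N):=\max_{J\ge1}\ \min\Big\{J^{-\sigma},\ J^{1-\sigma}\,\frac VM,\ J^{1-\sigma+\sigma/b}\,M^{\frac1{2b}-1}\Big\}.
\end{equation}
We call $(s,\beta)$ \emph{exceptional} if $s=d/2$ or $\frac d{2s}+\frac d\beta=1$. Our main result, Theorems \ref{thm:upper} and \ref{thm:lower}, states that for $\beta>d/2$ and non-exceptional $(s,\beta)$
\begin{equation}\label{eq:main}
e(L,h,M,N)\asymp\min\big\{1,(V/L)^{2s/d}\big\}+h^{2s}+\rho(M,N),
\end{equation}
with constants depending only on $d,s,\beta$. In the exceptional cases, $\rho$ is multiplied by $\log^3(2M)$ in the upper bound. For $\beta>d/2$ we always have $\rho\le M^{-\gamma}$, with equality if $V\ge M$, where
\begin{equation}\label{eq:gamma}
\gamma:=\Big(1-\frac d{2\beta}\Big)\Big/\max\Big\{1,\ \frac d{2s}+\frac d\beta\Big\}.
\end{equation}
Thus the number of samples needed stays bounded as the domain grows. For $\beta\le d/2$ it does not. If $\frac d{2s}+\frac d\beta<1$, the exponent depends only on the decay. If $\frac d{2s}+\frac d\beta>1$, the error is dominated by scales below the correlation length, and both $s$ and $\beta$ enter.

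Our second result, Theorem \ref{thm:taper}, concerns the approach of tapering the sample covariance with a deterministic radius and keeping its leading eigenpairs. For $\beta>d/2$ and $N\ge8M^{1/d}$, its worst-case error is at least of order $M^{-\gamma_{\rm tap}}$, where
\begin{equation}\label{eq:gammatap}
\gamma_{\rm tap}:=\frac{2s(2\beta-d)}{4s\beta+2sd+d^2}.
\end{equation}
For $s>d/2$ this exponent is strictly smaller than $\gamma$.

The upper bound rests on two ingredients. The first is a deterministic inequality which bounds $\W$ by relative errors on nested subspaces (Proposition \ref{prop:multi}). The second is a least squares step whose error contracts even if its preconditioner is accurate only on average (Lemma \ref{lem:step}). This is needed because, for fixed $M$ and large $N$, the samples are atypical somewhere in $\dom$. Several ideas in the construction have precedents. Local KL bases are used in domain decomposition \cite{CJGX}. Iteratively reweighted least squares for linear covariance models goes back to Anderson \cite{And}. Recursive preconditioning of Gaussian samples is used in \cite{KLSU}. The form of Proposition \ref{prop:multi} is suggested by applying Talagrand's transportation inequality \cite{Tal} conditionally on increasingly precise noisy observations.

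Section \ref{sec:prelim} collects notation and standard facts. Section \ref{sec:kl} derives the consequences of Assumption \ref{ass} that we need. In Section \ref{sec:approx} we construct the estimator, and in Section \ref{sec:error} we prove the three theorems. Section \ref{sec:discussion} gives the optimal coupling of $L$, $h$ and $M$, and Section \ref{sec:conclusion} concludes.

\section{Notation and standard facts}\label{sec:prelim}
The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d,s,\beta$. We write $\norm\cdot$ for Hilbert space and operator norms, and $\fro\cdot$ for the Hilbert-Schmidt norm. Distances $\dist$ between operators refer to $\fro\cdot$. The eigenvalues of a symmetric operator $A$ are $\lambda_1(A)\ge\lambda_2(A)\ge\dots$, and its positive part is $A_+$. Note that $\fro{(A-tI)_+}=\dist(A,\{X:X\preceq tI\})$. For an orthogonal projection $P$, we put $P^\perp=I-P$. For a dyadic cube $K$, the compression of $A$ to functions supported in $K$ is $A_K$. All eigenvectors and minimizers below are selected measurably.

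A centered random element $X$ with covariance $A$ defines the operator $\mathcal X\xi=\E[\xi X]$ on $L^2(\Omega)$. It satisfies $\mathcal X\mathcal X^*=A$ and $\fro{\mathcal X}^2=\E\norm X^2$. Mirsky's inequality for singular values \cite{Bha} and the identity $A-B=\mathcal X(\mathcal X-\mathcal Y)^*+(\mathcal X-\mathcal Y)\mathcal Y^*$ therefore give
\begin{align}
\W^2(A,B)&\ge\sum_i\big(\lambda_i(A)^{1/2}-\lambda_i(B)^{1/2}\big)^2,\label{eq:mirsky}\\
\fro{A-B}&\le\big(\norm A^{1/2}+\norm B^{1/2}\big)\,\W(A,B).\label{eq:froW}
\end{align}
For an orthogonal projection $P$, the definition of $\W$ yields
\begin{equation}\label{eq:projW}
\W^2(A,PAP)\le\tr(P^\perp A),\qquad \W(PAP,PBP)\le\W(A,B).
\end{equation}
Let $A^{[L]}$ be the truncation of $A\succeq0$ to its $L$ leading eigenpairs. By \eqref{eq:mirsky} and \eqref{eq:projW}, it is a $\W$-nearest operator of rank at most $L$, and $\W^2(A,A^{[L]})=\sum_{i>L}\lambda_i(A)$.

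We identify a symmetric operator $C$ with the quadratic form $C(x)=(x,Cx)$. Let $B$ be a positive definite form on a finite-dimensional space $U$. We denote by $[C]_B$ the matrix of $C|_U$ in a $B$-orthonormal basis of $U$, and put $\norm C_B:=\fro{[C]_B}$. We use three elementary properties.
\begin{enumerate}
\item[(F1)] Restriction to a subspace of $U$ does not increase $\norm C_B$. If $B\le cB'$ on $U$, then $\norm C_{B'}\le c\norm C_B$.
\item[(F2)] For $\theta>0$, there holds $C\le\theta B$ on a subspace of $U$ of codimension at most $\norm C_B^2/\theta^2$.
\item[(F3)] If $\norm Y\le1$ and $Q$ is an orthogonal projection of corank $q$, then $\fro{Y-QYQ}^2\le2q$. Hence, if $|C|\le B$ and $U^\circ\subset U$ has codimension $q$, then $\norm C_B\le\norm C_{B|_{U^\circ}}+\sqrt{2q}$.
\end{enumerate}
For (F3), use the orthogonal decomposition $Y-QYQ=Q^\perp Y+QYQ^\perp$.

The sample covariance of independent $X_1,\dots,X_n\sim\mathcal N(0,A)$ is $S=n^{-1}\sum_iX_i\otimes X_i$. For symmetric $F$, the variance of $\tr(FS)$ is $2n^{-1}\tr(FAFA)$. By \cite[Corollary 2]{KL}, there is an absolute constant $C$ such that
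\begin{equation}\label{eq:conc}
\mathbb P\Big\{\norm{S-A}>C\Big(\sqrt{u/n}+u/n\Big)\Big\}\le e^{-u}\qquad\text{if }\norm A\le1\text{ and }u\ge\max\{1,\tr A\}.
\end{equation}

\section{Karhunen-Lo\`eve expansion: Local spectra and far field}\label{sec:kl}
In this section and the next one, let $\beta>d/2$ and $\kappa\in\cG_N(s,\beta)$. Let $\Sigma:=\Pi_h\cR\Pi_h$ be the covariance of the data, viewed as an operator on $\Vh$. We put
\[
g(J):=\min\{1,J^{-\sigma}\},\qquad J>0.
\]
Polynomial approximation in Sobolev spaces \cite{DS} and \eqref{eq:smooth} give, for every dyadic $h'\le1$ and every dyadic cube $K\subset\dom$ of volume $v\ge1$,
\begin{equation}\label{eq:fe}
\E\norm{\kappa-\Pi_{h'}\kappa}_{L^2(K)}^2\lesssim v\,(h')^{2s}.
\end{equation}
This implies a localized form of the eigenvalue decay for Sobolev fields, cf. \cite{GL}.

\begin{lemma}[Local eigenvalue decay]\label{lem:eig}
There is $C_0=C_0(d,s)\ge1$ such that, for every dyadic cube $K\subset\dom$ of volume $v\ge1$ and every integer $k\ge1$,
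\[
k\,\lambda_{k+1}(\cR_K)+\sum_{i>k}\lambda_i(\cR_K)\le C_0\,v\,g(k/v).
\]
The same bound holds for $\Sigma_K$, and $\tr\Sigma_K\le\tr\cR_K\le v$.
\end{lemma}
\begin{proof}
Let $T(k)=\sum_{i>k}\lambda_i(\cR_K)$. By \eqref{eq:smooth}, $T(k)\le T(0)\le v$. Moreover, $T(k)$ is at most the mean-square error of any projection of rank at most $k$. If $k/v$ exceeds the dimension of the polynomial space, we apply \eqref{eq:fe} with $(h')^{-d}\asymp k/v$. In either case $T(k)\lesssim v\,g(k/v)$. Finally, $k\lambda_{k+1}(\cR_K)\le2T(\lfloor k/2\rfloor)$, and $\Sigma_K$ is a compression of $\cR_K$.
\end{proof}

Partition $\dom$ into dyadic cubes of volume $v\ge1$, and call two cubes neighbors if their closures meet. Let $\Sigma^{\rm near}$ consist of the blocks of $\Sigma$ which belong to neighbors, including the diagonal blocks. Put $\Sigma^{\rm far}=\Sigma-\Sigma^{\rm near}$.

\begin{lemma}[Near and far field]\label{lem:far}
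There holds $\Sigma^{\rm near}\preceq3^d\bigoplus_K\Sigma_K$ and $\fro{\Sigma^{\rm far}}^2\lesssim Vv^{1-2b}$. If $v=V$, then $\Sigma^{\rm far}=0$.
\end{lemma}
\begin{proof}
The first claim follows from $2(x_K,\Sigma x_{K'})\le\Sigma(x_K)+\Sigma(x_{K'})$, because a cube has at most $3^d$ neighbors. Since $\Pi_h$ commutes with the restrictions to the cubes, $\fro{\Sigma^{\rm far}}^2$ is at most the integral of $R^2$ over $\{|x-x'|\ge v^{1/d}\}$. Now use \eqref{eq:decay} and $2\beta>d$.
\end{proof}

We can now separate the truncation and discretization errors from the sampling error.

\begin{lemma}\label{lem:split}
For every $\widehat\Sigma\succeq0$ on $\Vh$, there holds
\[
\W^2(\widehat\Sigma^{[L]},\cR)\lesssim Vg(L/V)+Vh^{2s}+\W^2(\widehat\Sigma,\Sigma).
\]
\end{lemma}
\begin{proof}
Since $\W(\widehat\Sigma^{[L]},\widehat\Sigma)\le\W(\cR^{[L]},\widehat\Sigma)$, the triangle inequality gives
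\[
\W(\widehat\Sigma^{[L]},\cR)\le\W(\cR^{[L]},\cR)+2\W(\Sigma,\cR)+2\W(\widehat\Sigma,\Sigma).
\]
Apply Lemma \ref{lem:eig} with $K=\dom$ to the first term, and \eqref{eq:projW} and \eqref{eq:fe} to the second.
\end{proof}

\section{Multilevel approximation of the covariance operator}\label{sec:approx}
Throughout this section, $M\ge M_0$ for a sufficiently large constant $M_0=M_0(d,s,\beta)$.

\subsection{Levels and local spaces}
For $J>0$, let
\begin{equation}\label{eq:vphi}
v(J):=\min\Big\{V,\big(\sqrt M/g(J)\big)^{1/b}\Big\},\qquad\varphi(J):=g(J)\min\Big\{1,\frac{Jv(J)}M\Big\}.
\end{equation}
Then $\rho=\max_{J\ge1}\varphi(J)$. Here $J$ stands for a resolution, counted in modes per unit volume. The modes of this resolution carry variance of order at most $g(J)$ per unit volume. Their correlations can exceed the sampling noise within a volume $v(J)$. So there are $Jv(J)$ correlations per mode to be learned from $M$ samples.

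Let $\bar v(J)$ be the smallest power of $2^d$ which is at least $v(J)$. Then $1\le\bar v(J)\le V$. For $j\ge0$, define
\[
J_j:=\frac{2^j}{\bar v(1)},\quad v_j:=\bar v(J_j),\quad k_j:=J_jv_j,\quad m_j:=VJ_jk_j,\quad\tau_j:=C_0\frac{g(J_j)}{J_j},\quad t_j:=5\cdot3^d\tau_j.
\]
The $v_j$ are nondecreasing with $v_0=\bar v(1)$, and the $k_j$ are integers with $k_0=1$. With $\Gamma:=2^{1+\sigma}$, we have
\begin{equation}\label{eq:growth}
2k_{j-1}\le k_j\lesssim k_{j-1},\qquad m_j\ge4m_{j-1},\qquad t_j\le t_{j-1}\le\Gamma t_j.
\end{equation}
Let $c_0\in(0,1)$ be a small absolute constant, and let $p$ be the largest index with $k_p\le c_0M$. Then $1\le p\le\log_2M$ and $k_p\asymp M$. The \emph{cubes of level $j$} are the dyadic cubes in $\dom$ of volume $v_j$.

Let $S$ be the sample covariance of the first $\lfloor M/2\rfloor$ samples. For $1\le j\le p$ and each cube $K$ of level $j$, take the $k_j$ leading eigenvectors of $S_K$, or all of them if there are fewer. Let $H_j\subset\Vh$ be the span of the vectors taken on the levels $1,\dots,j$, and put $H_0=\{0\}$. Let $P_j$ be the orthogonal projection in $\Vh$ onto $H_j$. It commutes with the restrictions to the cubes of level $j$. Each such cube carries at most $v_j\sum_{i\le j}J_i\le2k_j$ dimensions of $H_j$.

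Let $\cL_j$ be the space of symmetric operators $C=P_jCP_j$ whose blocks vanish for cubes of level $j$ which are not neighbors. Then
\begin{equation}\label{eq:dims}
\dim H_j\le2VJ_j,\qquad\dim\cL_j\le4\cdot3^dm_j.
\end{equation}
To measure the large variances which $H_j$ misses, we use the convex function
\begin{equation}\label{eq:omega}
\omega_j(C):=t_j^{-1}\fro{(P_j^\perp CP_j^\perp-t_jI)_+}.
\end{equation}

\begin{lemma}\label{lem:spaces}
For $0\le j\le p$, there holds
\[
t_j^{-2}\dist^2(P_j\Sigma P_j,\cL_j)\lesssim\frac{m_j}M,\qquad\E\,\omega_j^2(\Sigma)\lesssim\frac{m_j}M.
\]
Moreover, $\E\tr(P_p^\perp\Sigma)\lesssim Vg(J_p)$.
\end{lemma}
\begin{proof}
We apply Lemma \ref{lem:far} with $v=v_j$. If $v_j<V$, then $v_j^{-2b}\le g(J_j)^2/M$. Hence, in all cases,
\begin{equation}\label{eq:farj}
\fro{\Sigma^{\rm far}}^2\lesssim Vv_jg(J_j)^2/M\asymp t_j^2m_j/M.
\end{equation}
Since $P_j\Sigma^{\rm near}P_j\in\cL_j$, the first bound follows.

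Call a cube $K$ of level $j$ good if $P_j^\perp\Sigma_KP_j^\perp\preceq5\tau_jI$. For $j=0$ all cubes are good, as $\tr\Sigma_K\le v_0\le\tau_0$. Let $j\ge1$. Lemma \ref{lem:eig} gives $\lambda_{k_j+1}(\Sigma_K)\le\tau_j$ and $\sum_{i>k_j}\lambda_i(\Sigma_K)\le k_j\tau_j$. Thus $\Sigma_K(\Sigma_K+\tau_jI)^{-1}$ has norm at most one and trace at most $2k_j\le2c_0M$. We apply \eqref{eq:conc} with $u=2c_0M$ to the restricted samples multiplied by $(\Sigma_K+\tau_jI)^{-1/2}$. If $c_0$ is small enough, then with probability at least $1-e^{-2c_0M}$
\[
-\tfrac12(\Sigma_K+\tau_jI)\preceq S_K-\Sigma_K\preceq\tfrac12(\Sigma_K+\tau_jI).
\]
On this event, $\lambda_{k_j+1}(S_K)\le2\tau_j$ and $\Sigma_K\preceq2S_K+\tau_jI$, so $K$ is good.

Lemma \ref{lem:far} now yields
\[
P_j^\perp\Sigma P_j^\perp\preceq t_jI+P_j^\perp\Big(\Sigma^{\rm far}+3^d\bigoplus_{K\text{ not good}}\Sigma_K\Big)P_j^\perp .
\]
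There are $V/v_j$ cubes and $\fro{\Sigma_K}\le v_j$. Therefore
\[
t_j^2\,\E\,\omega_j^2(\Sigma)\lesssim\fro{\Sigma^{\rm far}}^2+Vv_je^{-2c_0M}.
\]
Since $J_j\le M$, we have $e^{-2c_0M}\lesssim M^{-1-2\sigma}\le g(J_j)^2/M$. So \eqref{eq:farj} gives the second bound.

Finally, compression does not increase eigenvalues. A good cube of level $p$ therefore satisfies $\tr(P_p^\perp\Sigma_K)\le5k_p\tau_p+k_p\tau_p\lesssim v_pg(J_p)$. The other cubes contribute at most $Ve^{-2c_0M}\lesssim Vg(J_p)$ in expectation.
\end{proof}

\subsection{A trimmed least squares step}
We next consider a single level in preconditioned coordinates. Let $A\succeq0$ be a matrix, and let $S$ now be the sample covariance of $n$ independent $\mathcal N(0,A)$ vectors. Let $\cL$ be a linear space of symmetric matrices with a Frobenius-orthonormal basis $F_1,\dots,F_m$. A perfect preconditioner would place $A$ in
\[
\cI:=\{X:0\preceq X\preceq I\}.
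\]
We only control $\dist(A,\cI)$. To limit its influence, we discard the directions in which $\cL$ is concentrated.

Fix $\eta\in(0,1]$. Let $F:=\sum_iF_i^2$, and let $Q$ be the spectral projection of $F$ for the interval $[0,\eta^2n]$. Since $\tr F=m$, the corank $q$ of $Q$ satisfies
\begin{equation}\label{eq:corank}
q\le m/(\eta^2n).
\end{equation}
We define
\begin{equation}\label{eq:ls}
\widehat X\in\operatorname*{argmin}_{X\in\cL}\Big\{\fro{Q(X-S)Q}^2+\eta\dist^2(X,\cI)\Big\},\qquad\widehat A:=(Q\widehat XQ)_+ .
\end{equation}
The objective is convex and coercive.

\begin{lemma}\label{lem:step}
There holds
\[
\E\fro{\widehat A-QAQ}^2\le56\Big(\dist^2(A,\cL)+\eta\dist^2(A,\cI)+\frac m{\eta n}\Big).
\]
\end{lemma}
\begin{proof}
Put $a=\dist(A,\cL)$ and $r=\dist(A,\cI)$. Let $\zeta$ be the Frobenius norm of the orthogonal projection of $Q(S-A)Q$ onto $\cL$. With $A'=QAQ$, we have
\[
\E\zeta^2=\frac2n\sum_i\tr(F_iA'F_iA')\le\frac2n\sum_i\fro{F_iA'}^2=\frac2n\fro{F^{1/2}A'}^2\le\frac2n\fro{F^{1/2}QA}^2.
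\]
Write $A=A_0+A_1$ with $A_0\in\cI$ and $\fro{A_1}=r$. Then $\fro{F^{1/2}QA_0}^2\le m$ and $\fro{F^{1/2}QA_1}^2\le\eta^2nr^2$. Hence
\begin{equation}\label{eq:zeta}
\E\zeta^2\le4m/n+4\eta^2r^2.
\end{equation}

Let $X_*$ be the projection of $A$ onto $\cL$. Put $y=\fro{Q(\widehat X-A)Q}$ and $z=\dist(\widehat X,\cI)$. Comparing the objective at $\widehat X$ and at $X_*$, we obtain
\[
y^2+\eta z^2\le a^2+\eta(a+r)^2+2\zeta\fro{\widehat X-X_*}.
\]
The matrix $\widehat X-A$ is the sum of a matrix of operator norm at most one and a matrix of Frobenius norm at most $z+r$. By (F3), its distance from $Q(\widehat X-A)Q$ is at most $\sqrt{2q}+z+r$. Thus
\[
\fro{\widehat X-X_*}\le y+z+w,\qquad w:=a+r+\sqrt{2q}.
\]
Young's inequality gives $2\zeta(y+z+w)\le\frac12y^2+\eta z^2+\eta w^2+4\zeta^2/\eta$. Consequently,
\[
y^2\le2a^2+4\eta w^2+8\zeta^2/\eta.
\]
We insert $w^2\le3(a^2+r^2+2q)$, \eqref{eq:corank} and \eqref{eq:zeta}, and find $\E y^2\le14a^2+44\eta r^2+56m/(\eta n)$. Taking the positive part is the metric projection onto the positive semidefinite cone. So $\fro{\widehat A-QAQ}\le y$.
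\end{proof}

\subsection{Recursive preconditioning and definition of the estimator}
From the second half of the samples we form disjoint batches of sizes $n_1,\dots,n_p\ge1$, which are chosen in Section \ref{sec:error}. Put
\[
\theta:=1/(36\Gamma),\qquad\eta:=\theta^2/112.
\]
We construct subspaces $U_j\subset H_j$ and two forms on each $U_j$: an estimate $C_j\ge0$ of $\Sigma$, and a preconditioner $B_j\ge C_j+t_jI$. We start with $U_0=\{0\}$. Step $j\in\{1,\dots,p\}$ is as follows.
\begin{enumerate}
\item On $U_j':=U_{j-1}\oplus(H_j\ominus H_{j-1})$, define $B_j'(u+w):=2B_{j-1}(u)+2t_{j-1}\norm w^2$.
\item Take the $L^2$ inner products of the samples in batch $j$ with a $B_j'$-orthonormal basis of $U_j'$. These vectors have covariance $A=[\Sigma]_{B_j'}$. Apply \eqref{eq:ls} to them with $\cL=\{[C]_{B_j'}:C\in\cL_j\}$.
\item Let $U_j\subset U_j'$ be the subspace which corresponds to the range of $Q$. Let $C_j$ be the form on $U_j$ which corresponds to $\widehat A$. On $U_j$, put $B_j:=C_j+\theta B_j'+t_jI$.
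\end{enumerate}
The next result shows that $C_j$ is accurate relative to $B_j$, and that $B_j$ is too large in only a few directions.

\begin{proposition}\label{prop:rec}
For $1\le j\le p$, there is a subspace $U_j^\circ\subset U_j$ on which $B_j\le2(\Sigma+t_jI)$, and whose codimension $q_j$ in $H_j$ satisfies
\[
\E\norm{C_j-\Sigma}_{B_j}^2+\E q_j\lesssim\sum_{i=1}^j\frac{m_i}{n_i}.
\]
\end{proposition}
\begin{proof}
Put $y_j:=\norm{C_j-\Sigma}_{B_j'|_{U_j}}$, $y_0:=0$ and $\omega_j:=\omega_j(\Sigma)$. By (F1), $\norm{C_j-\Sigma}_{B_j}\le y_j/\theta$.

We condition on the samples used before step $j$. Since $\Sigma(u+w)\le2\Sigma(u)+2\Sigma(w)$, in a basis adapted to the splitting of $U_j'$ we have
\[
A\preceq[\Sigma]_{B_{j-1}}\oplus t_{j-1}^{-1}\Sigma|_{H_j\ominus H_{j-1}}.
\]
As $C_{j-1}\le B_{j-1}$, the first block is within $y_{j-1}/\theta$ of $\{X\preceq I\}$. The second block is within $\omega_{j-1}$ of this set. Because $A\succeq0$, it follows that
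\[
\dist^2(A,\cI)=\fro{(A-I)_+}^2\le y_{j-1}^2/\theta^2+\omega_{j-1}^2.
\]
Moreover $B_j'\ge t_jI$, so $\dist(A,\cL)\le t_j^{-1}\dist(P_j\Sigma P_j,\cL_j)$ by (F1). Lemmas \ref{lem:step} and \ref{lem:spaces}, together with \eqref{eq:dims} and the choice of $\eta$, give $\E y_j^2\le\frac12\E y_{j-1}^2+Cm_j/n_j$. By summation,
\begin{equation}\label{eq:ysum}
\sum_{i\le j}\E y_i^2\lesssim\sum_{i\le j}m_i/n_i.
\end{equation}

We construct $U_j^\circ$ by induction, starting with $U_0^\circ=\{0\}$. By \eqref{eq:omega}, there holds $\Sigma\le2t_{j-1}I$ on a subspace $H_j^\circ$ of $H_j\ominus H_{j-1}$ of codimension at most $\omega_{j-1}^2$. For $x=u+w\in U_{j-1}^\circ\oplus H_j^\circ$, we have $\Sigma(u)\le2\Sigma(x)+4t_{j-1}\norm w^2$. Hence
\[
B_j'(x)\le4\Sigma(u)+4t_{j-1}\norm u^2+2t_{j-1}\norm w^2\le18\Gamma\big(\Sigma(x)+t_j\norm x^2\big).
\]
By (F2), $C_j\le\Sigma+\theta B_j'$ on a subspace of $U_j$ of codimension at most $y_j^2/\theta^2$. Let $U_j^\circ$ be its intersection with $U_{j-1}^\circ\oplus H_j^\circ$. On $U_j^\circ$,
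\[
B_j\le\Sigma+t_jI+2\theta B_j'\le2(\Sigma+t_jI).
\]
By \eqref{eq:corank},
\[
q_j\le q_{j-1}+\omega_{j-1}^2+\frac{\dim\cL_j}{\eta^2n_j}+\frac{y_j^2}{\theta^2}.
\]
The assertion follows from \eqref{eq:ysum}, \eqref{eq:dims} and Lemma \ref{lem:spaces}.
\end{proof}

It remains to merge the levels. Let $\widehat\Sigma$ minimize
\begin{equation}\label{eq:Psi}
\Psi(C):=\sum_{j=1}^pt_j^{1/2}\Big(\norm{C-C_j}_{B_j}+\omega_{j-1}(C)\Big)\qquad\text{over all }C=P_pCP_p\succeq0.
\end{equation}
This function is convex, and the term $\omega_0$ makes it coercive on the admissible cone. Our reconstruction is
\begin{equation}\label{eq:est}
\cR^{(L;h;M)}:=\widehat\Sigma^{[L]}.
\end{equation}
Its computation involves symmetric eigenvalue problems and $p+1\le1+\log_2M$ convex minimizations over matrices of order at most $\dim\Vh$. For $M<M_0$ we put $\cR^{(L;h;M)}:=0$.

\subsection{A multilevel bound for the Wasserstein distance}
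The following deterministic inequality explains the form of \eqref{eq:Psi}. The subspaces in it need not be invariant under either operator.

\begin{proposition}\label{prop:multi}
Let $\{0\}=H_0\subset\dots\subset H_p$ be finite-dimensional Euclidean spaces, let $t_0\ge\dots\ge t_p>0$, and define $\omega_j$ by \eqref{eq:omega}. For $A,B\succeq0$ on $H_p$, put $\delta_j:=\norm{A-B}_{(A+B+t_jI)|_{H_j}}$. Then
\[
\W(A,B)\le\sum_{j=1}^pt_{j-1}^{1/2}\big(4\delta_j+\omega_{j-1}(A)+\omega_{j-1}(B)\big)+2(t_p\dim H_p)^{1/2}.
\]
\end{proposition}
\begin{proof}
Put $C=A+B$ and $\Delta=A-B$. We first show that
\begin{equation}\label{eq:Z}
\Delta=ZC^{1/2}+C^{1/2}Z^T\quad\text{implies}\quad\W(A,B)\le2\fro Z.
\end{equation}
For $\epsilon>0$, let $A_\epsilon=A+\epsilon I$ and $B_\epsilon=B+\epsilon I$. Let $T$ be the positive definite solution of $TA_\epsilon T=B_\epsilon$. The coupling $(X,TX)$ shows that $\W^2(A_\epsilon,B_\epsilon)\le w^2:=\tr(A_\epsilon(I-T)^2)$. For $Y=(I-T)(I+T)^{-1}$, we have
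\[
\tr(\Delta Y)=\tr\big(A_\epsilon(I-T^2)Y\big)=w^2,\qquad\tr(CY^2)\le\tr\big(A_\epsilon(I+T^2)Y^2\big)\le w^2.
\]
Thus $w^2=2\tr(ZC^{1/2}Y)\le2\fro Z\,w$. Letting $\epsilon\to0$ proves \eqref{eq:Z}.

Since $-C\preceq\Delta\preceq C$, there is a symmetric $\Theta$ with $\norm\Theta\le1$ and $\Delta=C^{1/2}\Theta C^{1/2}$. For $0\le j\le p$, let $E_j=P_jC^{1/2}$ and
\[
G_j:=I-(I+E_j^TE_j/t_j)^{-1}=E_j^T(E_jE_j^T+t_jI)^{-1}E_j.
\]
Put $G_{p+1}:=I$. The first formula shows that $0=G_0\preceq G_1\preceq\dots\preceq G_{p+1}$ and that $E_j(I-G_j)E_j^T\preceq t_jI$. The second shows that $\tr(G_j\Theta G_j\Theta)=\delta_j^2$ for $1\le j\le p$. For $1\le j\le p+1$, let
\[
D_j=G_j-G_{j-1},\qquad\bar G_j=\tfrac12(G_j+G_{j-1}),\qquad Z_j=C^{1/2}D_j\Theta\bar G_j.
\]
We have $D_j\Theta\bar G_j+\bar G_j\Theta D_j=G_j\Theta G_j-G_{j-1}\Theta G_{j-1}$. These differences sum to $\Theta$, so \eqref{eq:Z} applies with $Z=\sum_jZ_j$. Moreover,
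\[
\fro{Z_j}^2=\tr(X_jY_j),\qquad X_j=D_j^{1/2}CD_j^{1/2},\qquad Y_j=D_j^{1/2}\Theta\bar G_j^2\Theta D_j^{1/2}.
\]
Here $0\preceq Y_j\preceq I$. For $j\le p$, the inequalities $D_j\preceq G_j$ and $\bar G_j^2\preceq G_j$ give $\tr Y_j\le\delta_j^2$.

Fix $j$ and write $t=t_{j-1}$ and $P=P_{j-1}$. We split
\[
X_j=D_j^{1/2}C^{1/2}PC^{1/2}D_j^{1/2}+D_j^{1/2}C^{1/2}P^\perp C^{1/2}D_j^{1/2}.
\]
The first summand has norm $\norm{E_{j-1}D_jE_{j-1}^T}\le t$, because $D_j\preceq I-G_{j-1}$. For $j=p+1$ the second summand vanishes, and so $\fro{Z_{p+1}}^2\le t_p\dim H_p$. For $j\le p$, the second summand has the same eigenvalues as
\[
P^\perp C^{1/2}D_jC^{1/2}P^\perp\preceq P^\perp CP^\perp\preceq2tI+E,
\]
where $E=(P^\perp AP^\perp-tI)_++(P^\perp BP^\perp-tI)_+$. Thus $\lambda_i(X_j)\le3t+\lambda_i(E)$. Using $(\lambda-t)_+\le\lambda^2/(4t)$, we arrive at
\[
\fro{Z_j}^2\le4t\tr Y_j+\tr(X_j-4tI)_+\le4t\delta_j^2+\frac{\fro E^2}{4t}\le4t\delta_j^2+\frac t4\big(\omega_{j-1}(A)+\omega_{j-1}(B)\big)^2.
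\]
Summing the square roots of these bounds completes the proof.
\end{proof}

\section{Error analysis for the reconstructed random field}\label{sec:error}
\subsection{Upper bound}
\begin{theorem}\label{thm:upper}
Let $s>0$ and $\beta>d/2$. Put $\Lambda=\log^3(2M)$ if $(s,\beta)$ is exceptional, and $\Lambda=1$ otherwise. For all $L,M\ge1$ and all dyadic $h\le1\le N$, there are batch sizes depending only on $d,s,\beta,M,N$ such that the estimator \eqref{eq:est} satisfies
\[
\sup_{\kappa\in\cG_N(s,\beta)}V^{-1}\,\E\,\W^2(\cR^{(L;h;M)},\cR)\lesssim\min\big\{1,(V/L)^{2s/d}\big\}+h^{2s}+\Lambda\,\rho(M,N).
\]
\end{theorem}
\begin{proof}
For $M<M_0$ the error is at most one and $\rho\ge1/M$, so the claim holds. Let $M\ge M_0$. By Lemma \ref{lem:split}, it suffices to show that $\E\W^2(\widehat\Sigma,\Sigma)\lesssim V\Lambda\rho$.

The operator $\Sigma'=P_p\Sigma P_p$ is admissible in \eqref{eq:Psi}. As a form on $H_p$ it agrees with $\Sigma$. Since $P_p$ commutes with $P_j$, we also have $\omega_j(\Sigma')\le\omega_j(\Sigma)$. We apply Proposition \ref{prop:multi} to $\widehat\Sigma$ and $\Sigma'$. On $U_j^\circ$ there holds $B_j\le2(\widehat\Sigma+\Sigma'+t_jI)$. So (F3) and (F1) give
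\[
\delta_j\le2\norm{\widehat\Sigma-\Sigma'}_{B_j}+\sqrt{2q_j}\le2\norm{\widehat\Sigma-C_j}_{B_j}+2\norm{\Sigma'-C_j}_{B_j}+\sqrt{2q_j}.
\]
Now we use $\Psi(\widehat\Sigma)\le\Psi(\Sigma')$, \eqref{eq:growth} and \eqref{eq:projW} to obtain
\[
\W(\widehat\Sigma,\Sigma)\lesssim\Psi(\Sigma')+\sum_{j=1}^p(t_jq_j)^{1/2}+(t_p\dim H_p)^{1/2}+\tr(P_p^\perp\Sigma)^{1/2}.
\]
Minkowski's inequality, Proposition \ref{prop:rec}, Lemma \ref{lem:spaces} and \eqref{eq:dims} lead to
\begin{equation}\label{eq:sum}
\big(\E\W^2(\widehat\Sigma,\Sigma)\big)^{1/2}\lesssim\sum_{j=1}^p\Big(t_j\sum_{i\le j}\frac{m_i}{n_i}\Big)^{1/2}+\big(Vg(J_p)\big)^{1/2}.
\end{equation}

Since $b>1/2$, we have $v(1)\le M$, and therefore $\varphi(J)=Jv(1)/M$ for $J\le1$. In particular, $\varphi\le\rho$ on $(0,\infty)$. From $J_jv(J_j)\asymp k_j\le M$ and $k_p\asymp M$, we infer
\begin{equation}\label{eq:tm}
t_jm_j\asymp VM\varphi(J_j),\qquad g(J_p)\lesssim\varphi(J_p)\le\rho.
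\end{equation}
In the exceptional cases we take $n_j=\lfloor M/(2p)\rfloor$. By \eqref{eq:growth} and \eqref{eq:tm}, the right-hand side of \eqref{eq:sum} is then $\lesssim(p^3V\rho)^{1/2}$, as required.

In all other cases,
\[
\mu:=\min\{1,\ \sigma,\ |1-\sigma|,\ |1-\sigma+\sigma/b|\}>0.
\]
As a function of $\log J$, $\log\varphi$ has slope one for $J<1$. For $J\ge1$ it is concave and piecewise linear, with slopes among $1-\sigma+\sigma/b$, $1-\sigma$ and $-\sigma$. Let $J_*=2^{j_*}/v_0\ge1$ be the maximizer of $\varphi$, with real $j_*\ge0$. Then
\[
\varphi(J_j)\le2^{-\mu|j-j_*|}\rho.
\]
The function $\varphi$ is strictly decreasing where $Jv(J)\ge M$. Hence $J_*v(J_*)\le M$, and so $2^{|j-j_*|}\le2^dM$ for $1\le j\le p$. We choose
\[
n_j=\big\lfloor cM2^{-\mu|j-j_*|/2}\big\rfloor,
\]
where $c=c(\mu)>0$ is such that $\sum_jn_j\le M/2$. The numbers being rounded are $\gtrsim\sqrt M$, so they exceed one for $M\ge M_0$. They change by at most a factor $\sqrt2$ from level to level, while $m_j\ge4m_{j-1}$. Hence $\sum_{i\le j}m_i/n_i\lesssim m_j/n_j$. By \eqref{eq:tm}, the right-hand side of \eqref{eq:sum} is
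\[
\lesssim(V\rho)^{1/2}\Big(1+\sum_j2^{-\mu|j-j_*|/4}\Big)\lesssim(V\rho)^{1/2}.\qedhere
\]
\end{proof}

\subsection{Lower bound}
The lower bounds use fields with smooth realizations. Fix $\psi\in C_0^\infty((0,1)^d)$ with $\norm\psi_{L^2}=1$ which is orthogonal to all polynomials of degree at most $\lceil s\rceil$. Let $J\ge1$ be a power of $2^d$. Partition $\dom$ into $JV$ \emph{small cubes} of volume $1/J$. Let $\psi_i$ be the $L^2$-normalized rescaled copy of $\psi$ in the $i$-th small cube. We consider
\begin{equation}\label{eq:test}
\kappa=\sqrt t\sum_i\xi_i\psi_i,\qquad t=c_1J^{-1-\sigma},\qquad\xi\sim\mathcal N(0,A),\qquad0\preceq A\preceq2I.
\end{equation}
Scaling gives $\norm{\psi_i}_{H^s}^2\lesssim J^\sigma$. So the left-hand side of \eqref{eq:smooth} is $\lesssim tJ^{1+\sigma}=c_1$. If $x$ and $x'$ lie in the small cubes $i$ and $i'$, then
\begin{equation}\label{eq:testkernel}
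|R(x,x')|\lesssim c_1J^{-\sigma}|A_{ii'}|.
\end{equation}
We take $c_1=c_1(d,s,\beta)>0$ sufficiently small. Then \eqref{eq:smooth} holds, and \eqref{eq:decay} has to be checked only for $i\ne i'$.

\begin{theorem}\label{thm:lower}
Let $s>0$ and $\beta>0$. For all $L,M\ge1$ and all dyadic $h\le1\le N$, there holds
\[
e(L,h,M,N)\gtrsim\min\big\{1,(V/L)^{2s/d}\big\}+h^{2s}+\rho(M,N).
\]
In particular, $e(L,h,M,N)\gtrsim1$ if $\beta\le d/2$ and $V\ge M$.
\end{theorem}
\begin{proof}
We treat the three terms separately. First, take $A=I$ and the smallest admissible $J$ with $JV\ge2L$. By \eqref{eq:mirsky}, every operator of rank at most $L$ has squared distance at least $tJV/2\gtrsim Vg(L/V)$ from $\cR$.

Second, take $J=h^{-d}$. The fields with $A=I$ and $A=0$ both produce vanishing data. Their squared distance is $tJV=c_1Vh^{2s}$. So the triangle inequality gives $e\gtrsim h^{2s}$.

For the third term, we use \eqref{eq:vphi}, which makes sense for all $\beta>0$. A bounded relative change of $J$ changes $\varphi(J)$ by a bounded factor. So it suffices to prove $e\gtrsim\varphi(J)$ when $J\ge2^d$ is a power of $2^d$. Let $2k$ be the largest power of $2^d$ which does not exceed $\min\{Jv(J),2^dM\}$. Then $k$ is a positive integer. We partition $\dom$ into dyadic blocks of $2k$ small cubes. Each block has volume at most $v(J)$.

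There is an absolute constant $C_2\ge1$ such that at least half of all $E\in\{\pm1\}^{k\times k}$ satisfy $\norm E\le C_2\sqrt k$, see \cite[Theorem 4.4.5]{Ver}. For each block we draw such an $E$ uniformly and independently. Let $A$ be block diagonal with the blocks
\[
\begin{pmatrix}I&aE\\aE^T&I\end{pmatrix},\qquad a=c_2/\sqrt M.
\]
We choose $c_2=c_2(d)>0$ such that $aC_2\sqrt k\le\frac12$ and $c_2^2\le\frac14\log2$. For points in different small cubes of one block, \eqref{eq:testkernel} gives
\[
|R(x,x')|\lesssim c_1J^{-\sigma}M^{-1/2}\le c_1v(J)^{-b}\lesssim c_1(1+|x-x'|)^{-\beta}.
\]
Hence all these fields belong to $\cG_N(s,\beta)$.

The total number of signs is $\nu=kJV/2$. Their joint entropy is at least $\frac34\nu\log2$. Indeed, at most one bit is lost per block for $k\ge2$, and none for $k=1$. For one block, the Kullback-Leibler divergence from the standard normal law is
\[
-\tfrac12\log\det(I-a^2E^TE)\le a^2k^2.
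\]
Thus the mutual information between the signs and the $M$ samples is at most $Ma^2\nu\le\frac14\nu\log2$. Discretization does not increase it. So the conditional entropy of the signs, given the data, is at least $\frac12\nu\log2$.

Suppose that an estimator of the signs has expected error fraction $\epsilon$. Fano's inequality for each sign \cite{CT} and concavity bound the conditional entropy by $\nu$ times the binary entropy of $\epsilon$. It follows that $\epsilon\ge1/10$.

Given a reconstruction $\widehat\cR$, let $\widetilde\cR$ be a $\W$-nearest member of our finite family. Then $\W(\widetilde\cR,\cR)\le2\W(\widehat\cR,\cR)$. Each wrong sign contributes $8t^2a^2$ to $\fro{\widetilde\cR-\cR}^2$, and both operators have norm at most $2t$. By \eqref{eq:froW}, the average risk satisfies
\[
\E\W^2(\widehat\cR,\cR)\ge\frac{ta^2\nu}{40}\asymp VJ^{-\sigma}\frac kM\gtrsim V\varphi(J).
\]
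This proves the lower bound. If $\beta\le d/2$ and $V\ge M$, then $v(1)\ge M$ and $\rho\ge\varphi(1)=1$.
\end{proof}

\subsection{The error of tapering}
Fix an orthonormal basis of $\Vh$ whose $i$-th element is supported in a single mesh cube, with center $x_i$. Let $S$ be the sample covariance of all $M$ samples in this basis. A \emph{tapering estimator of radius $\tau>0$} is the matrix $T=(w_{ii'}S_{ii'})$, where the weights are deterministic and symmetric, and
\[
w_{ii'}=1\quad\text{if }|x_i-x_{i'}|_\infty\le\tau/2,\qquad w_{ii'}=0\quad\text{if }|x_i-x_{i'}|_\infty\ge\tau.
\]
This covers the weights of \cite{CZZ,GLR}, applied to spatial distance, and their tensor products as in \cite{ACSW}. Let $\cR^{\rm tap}$ consist of the eigenpairs of $T$ whose eigenvalues exceed a nonnegative threshold. The threshold may depend on the data. The radius and the weights may depend on $d,s,\beta,h,M,N$.

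\begin{theorem}\label{thm:taper}
Let $s>0$, $\beta>d/2$ and $N\ge8M^{1/d}$. For every dyadic $h\le1$ and every tapering estimator, there holds
\[
\sup_{\kappa\in\cG_N(s,\beta)}V^{-1}\,\E\,\W^2(\cR^{\rm tap},\cR)\gtrsim M^{-\gamma_{\rm tap}},
\]
with $\gamma_{\rm tap}$ from \eqref{eq:gammatap}. If $s>d/2$, then $\gamma_{\rm tap}<\gamma$.
\end{theorem}
\begin{proof}
With $\vartheta:=(2b-1)\sigma/(2\sigma+1)$, we have
\[
\gamma_{\rm tap}=\frac\vartheta{1+\vartheta}=\frac{(2b-1)\sigma}{2b\sigma+\sigma+1},\qquad\gamma=\frac{(2b-1)\sigma}{\max\{2b\sigma,\ 2b+2\sigma\}}.
\]
The last claim follows from $2b\sigma+\sigma+1-(2b+2\sigma)=(2b-1)(\sigma-1)$. Let $r$ be the power of two with $r/2\le M^{1/(d(1+\vartheta))}<r$. Then $r\ge2$ and $4r\le N$. We distinguish two cases.

Let first $\tau\le r$. We tile $\dom$ by cubes of side $4r$. In each tile we select the cube $K$ of side $r$ at the lower corner and its translate $K'=K+2re_1$. Let $J$ be the smallest power of $2^d$ with $J\ge r^{d(2b-1)/(2\sigma+1)}$, and put $k=Jr^d$. Let $O$ be an orthogonal $k\times k$ matrix with entries bounded by $\sqrt{2/k}$, for example the discrete cosine transform. In \eqref{eq:test}, we take a standard normal vector $\xi$ on $K$, the vector $O\xi$ on $K'$, and zero elsewhere, independently for all tiles. For $x\in K$ and $x'\in K'$, \eqref{eq:testkernel} gives
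\[
|R(x,x')|\lesssim c_1J^{-\sigma-1/2}r^{-d/2}\le c_1r^{-\beta}.
\]
So the field belongs to $\cG_N(s,\beta)$.

Let $\mathcal S$ be the isometry which changes the sign of a function on all cubes $K'$. The weights between any $K$ and any $K'$ vanish, and the data vanish outside these cubes. Hence $\mathcal S$ commutes with $T$ and with $\cR^{\rm tap}$. Therefore $\cR^{\rm tap}$ has the same distance from $\cR$ as from $\mathcal S\cR\mathcal S$. These two operators have orthogonal ranges. Consequently,
\[
\W^2(\cR^{\rm tap},\cR)\ge\tfrac14\W^2(\cR,\mathcal S\cR\mathcal S)=\tfrac12\tr\cR\asymp VJ^{-\sigma}\asymp Vr^{-d\vartheta}\asymp VM^{-\gamma_{\rm tap}}.
\]

Now let $\tau>r$. We use \eqref{eq:test} with $J=1$ and $A=I$, but with a fixed bump function of nonzero mean in place of $\psi$. Then $\Sigma=t'\sum_{i=1}^V\chi_i\otimes\chi_i$, where $\chi_i$ is normalized and supported in the $i$-th unit cell, and $t'\asymp1$ uniformly in $h$. Define the convex nondecreasing function $f$ by $f(x)=(\sqrt x-1)^2$ for $x\ge1$ and $f(x)=0$ otherwise. Put $\Phi=\sum_{i\le V}f(\lambda_i(T)/t')$, and let $L'$ be the minimum of $V$ and the rank of $\cR^{\rm tap}$. By \eqref{eq:projW} and \eqref{eq:mirsky},
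\[
\W^2(\cR^{\rm tap},\cR)/t'\ge\sum_{i\le L'}f(\lambda_i(T)/t')+V-L'\ge\frac{L'}V\Phi+V-L'\ge\min\{V,\Phi\}.
\]

Consider the matrix $X$ with entries $(\chi_i,T\chi_{i'})/t'$, and the dyadic cubes $K$ of side $r/2$. Each contains $k=(r/2)^d\le M$ unit cells. The weights equal one within $K$. So the diagonal block $X_K$ is the sample covariance of $M$ standard normal vectors in $\mathbb R^k$. Put $E_K=X_K-I$ and $Y_K=k^{-1}\tr(E_K)_+$. Interlacing, the majorization of eigenvalues under pinching \cite{Bha}, and Jensen's inequality give
\[
\Phi\ge\tr f(X)\ge\sum_K\tr f(X_K)\ge k\sum_Kf(1+Y_K).
\]
We have $\E\tr E_K=0$ and $\E\tr E_K^2=k(k+1)/M$. Integration of \eqref{eq:conc} gives $\E\tr E_K^4\lesssim k(k/M)^2$. By H\"older's inequality,
\[
\E Y_K=\frac{\E\tr|E_K|}{2k}\ge\frac{(\E\tr E_K^2)^{3/2}}{2k(\E\tr E_K^4)^{1/2}}\gtrsim\sqrt{k/M},
\]
while $\E Y_K^2\le k^{-1}\E\tr E_K^2\le2k/M$. By the Paley-Zygmund inequality, $Y_K\gtrsim\sqrt{k/M}$ with probability bounded away from zero. We conclude that
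\[
\E\min\{V,\Phi\}\ge k\sum_K\E\min\{1,f(1+Y_K)\}\gtrsim V\frac kM\asymp VM^{-\gamma_{\rm tap}}.\qedhere
\]
\end{proof}

\section{Discussion}\label{sec:discussion}
Let $\beta>d/2$. We first evaluate \eqref{eq:rho}, omitting the second entry of the minimum for the moment. If $\frac d{2s}+\frac d\beta\le1$, both remaining entries are nonincreasing, and the maximum is attained at $J=1$. Otherwise it is attained where they cross, at $J^{1+\sigma/b}=M^{1-1/(2b)}$. In both cases its value is $M^{-\gamma}$ with $\gamma$ from \eqref{eq:gamma}. For $V\ge M$, the second entry is at least as large as the first. Thus
\begin{equation}\label{eq:rhogamma}
\rho\le M^{-\gamma}\quad\text{for all }N,\qquad\rho=M^{-\gamma}\quad\text{for }V\ge M.
\end{equation}
Comparing the crossing points of all three entries gives
\[
\rho=\begin{cases}
\min\big\{(V/M)^{2s/d},\ M^{-\gamma}\big\},&s\le\frac d2,\\[1mm]
\min\big\{V/M,\ M^{-\gamma}\big\},&s>\frac d2,\ \ \frac d{2s}+\frac d\beta\le1,\\[1mm]
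\min\big\{V/M,\ (V/M)(\sqrt M/N^\beta)^{1-\frac d{2s}},\ M^{-\gamma}\big\},&s>\frac d2,\ \ \frac d{2s}+\frac d\beta>1.
\end{cases}
\]
For $d=1$, the second line coincides with the normalized squared Frobenius rate of \cite{CZZ} for matrices with entrywise decay of order $\beta$. In this regime, the infinitely many small eigenvalues of the field do not affect the order of the sampling error. In the third line an intermediate regime appears. There the dominant resolution is the one whose correlations remain statistically visible across the whole domain.

Next we prescribe a root-mean-square accuracy $\varepsilon$ per unit volume. Theorems \ref{thm:upper} and \ref{thm:lower}, together with \eqref{eq:rhogamma}, give the optimal coupling of the three parameters.

\begin{corollary}
Let $\beta>d/2$, let $(s,\beta)$ be non-exceptional, and let $\varepsilon>0$ be sufficiently small. With suitable constants, the conditions
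\[
L\gtrsim N^d\varepsilon^{-d/s},\qquad h\lesssim\varepsilon^{1/s},\qquad M\gtrsim\varepsilon^{-2/\gamma}
\]
imply $e(L,h,M,N)\le\varepsilon^2$ for every dyadic $N$. Conversely, if $N^d\ge\varepsilon^{-2/\gamma}$ and $e(L,h,M,N)\le\varepsilon^2$, then all three conditions hold, with other constants.
\end{corollary}

For example, let $d=2$, $s=3$ and $\beta=4$. Then $\gamma=3/4$ and $\gamma_{\rm tap}=9/16$. On large domains, order $\varepsilon^{-8/3}$ samples are necessary and sufficient, whereas tapering needs at least order $\varepsilon^{-32/9}$ samples in the worst case.

\section{Concluding remarks}\label{sec:conclusion}
Under Assumption \ref{ass} with $\beta>d/2$, we determined the minimax Wasserstein error of KL expansions computed from finite element samples, uniformly in the size of the domain. No spectral gap enters the result. For $s>d/2$, tapering with a single deterministic radius does not attain the optimal rate on large domains.

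Several questions remain. In the exceptional cases, our bounds differ by the factor $\log^3(2M)$. The estimator uses $s$ and $\beta$, and we have not optimized its computational cost. Theorem \ref{thm:taper} does not cover radii which depend on the data or on the level. Finally, the upper bound uses \eqref{eq:decay} only through the mean-square estimate of Lemma \ref{lem:far}. It does not settle the rate for the larger classes of \cite{BL,ACSW}, which are defined by tails of absolute row sums.

\end{document}
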